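\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\X{\bm{X}}
\def\u{\bm{u}}
\def\g{\bm{g}}
\def\eps{\varepsilon}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}

\title{Tail Ratios Control Directional Asymmetry\\ in High-Dimensional Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study whether a multivariate distribution can be skewed while the interquantile tail ratios of its projections stay at their Gaussian values. In one dimension the two features are unrelated. We prove that they become linked as the dimension grows. Consider any law on $\R^p$ that charges no hyperplane, and let $T$ be the largest departure of its tail ratios from the Gaussian benchmark, over all directions and levels. Then the quantile skewness in every direction is at most $C(T+1/p)^{1/2-\eta}$, for each $\eta>0$, and the same bound holds for the distance of each standardized projected quantile from its Gaussian value. No moment, independence or shape condition is needed. Explicit families attain the order $(T+1/p)^{1/2}$, so the exponents of both $T$ and $p$ are optimal. Thus the skewed benchmark-tail regime of projection diagnostics exists in each dimension but vanishes in the limit, and tail ratios alone characterize Gaussian laws in infinite dimension. For Student-$t$ benchmarks the conclusion fails, and we give a skew-$t$ family in which asymmetry and tail weight separate exactly in every dimension.
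\end{abstract}

\section{Introduction}\label{sec:intro}

Searching over one-dimensional projections is a classical way to examine multivariate normality. \citet{ma} maximized skewness and kurtosis over directions, and \citet{bh} showed that the resulting skewness test can miss elliptical alternatives. \citet{bd} recently replaced moments by quantiles and used two projection summaries side by side, one for asymmetry and one for tail weight. The pair assigns a distribution to one of four regimes, according to whether it is skewed and whether its tail ratios leave a benchmark. Their theory is relative to finitely many directions and levels, and they leave the global version aside. The classification presumes that asymmetry and tail weight can vary separately. We determine how far this is true.

On the line it is entirely true. A quantile function splits into a spread part and a symmetry part \citep{doksum}, and tail ratios depend only on the first. \citet{jrp} made this the basis of skewness-invariant kurtosis, with the sinh-arcsinh laws of \citet{jp} as a leading example. The classical inequalities between skewness and kurtosis concern moments, and they involve the \emph{excess} kurtosis only within special classes such as the infinitely divisible laws \citep{rs}. Moments suggest no further link in higher dimensions. If one coordinate has a nonzero third cumulant and a zero fourth cumulant, and the others are independent Gaussians, then every projection has kurtosis $3$ while the maximal skewness does not depend on the dimension.

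The theory of high-dimensional projections mainly describes typical directions. Most projections are close to a common Gaussian scale mixture \citep{sudakov,df}. \citet{k10,k17} obtained conclusions of this kind for arbitrary absolutely continuous laws, including the existence of directions whose tails are at least Gaussian. We borrow his device of averaging over directions after putting the law in angularly isotropic position. These results say nothing about exceptional directions, and those are the ones that a maximized diagnostic is meant to find.

Our aim is an inequality valid in every direction. Let $S_a(P)$ be the largest quantile skewness of a projection of $P$ at level $a$, and let $T(P)$ be the largest tail-ratio departure from the Gaussian benchmark. Over all laws on $\R^p$ that charge no hyperplane, we prove that
\begin{equation}\label{eq:main}
c_a\Bigl(\eps+\frac1p\Bigr)^{1/2}\;\leqslant\;\sup_{T(P)\leqslant\eps}S_a(P)\;\leqslant\;C_{a,\eta}\Bigl(\eps+\frac1p\Bigr)^{1/2-\eta},
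\qquad 0\leqslant\eps\leqslant1,
\end{equation}
for every $\eta\in(0,1/2)$. We know of no earlier bound on directional skewness in terms of tail ratios, even a qualitative one. The proof rests on the observation that adding a small random vector to a direction runs the heat equation on the projected law, and that the heat equation converts asymmetry into a distortion of the interquantile ranges.

The result has three consequences. First, only three of the four regimes survive globally in high dimension: Gaussian tail ratios allow skewness $p^{-1/2+o(1)}$ and no more. Second, the tail diagnostic taken over all directions and levels is by itself an omnibus check of the Gaussian shape of all projections, and in infinite dimension it characterizes Gaussian laws. Third, the choice of benchmark matters. Relative to a Student-$t$ benchmark, skewness of constant size can occur with no tail-ratio departure at all, whatever the dimension.

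Section~\ref{sec:framework} defines the global diagnostics. Sections~\ref{sec:avg}--\ref{sec:upper} prove the upper bound in \eqref{eq:main}, Section~\ref{sec:examples} constructs the extremal families, and Section~\ref{sec:cons} draws the consequences for the classification. Section~\ref{sec:conclusions} lists what remains open.

\section{Mathematical framework}\label{sec:framework}

Let $\X$ have law $P$ on $\R^p$, $p\geqslant2$. We write $\Phi$ and $\phi$ for the standard normal distribution function and density, and $G$ for a standard normal variable independent of everything else. Put $z_q=\Phi^{-1}(1-q)$, with $z_q=\infty$ for $q\leqslant0$.

\begin{assumption}[Nondegeneracy]\label{ass}
Every affine hyperplane has $P$-probability zero.
\end{assumption}

This is our only condition on $P$, and it holds whenever $P$ has a density. Something of the kind is necessary, since a univariate law can be placed on a line in $\R^p$.

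\subsection{Directional skewness and tail-weight functionals}

For a univariate law let $Q_v=\inf\{y:F(y)\geqslant v\}$ and $D_q=Q_{1-q}-Q_q$. We write $Q_v(\u)$ and $D_q(\u)$ when the law is that of $\u^\top\X$. As in \citet{bd}, for $a,q\in(0,1/2)$,
\[
\gamma_a(\u)=\frac{Q_{1-a}(\u)+Q_a(\u)-2Q_{1/2}(\u)}{D_a(\u)},\qquad
\tau_q(\u)=\frac{D_q(\u)}{D_{1/4}(\u)} .
\]
The Gaussian benchmark is $\tau_q^N=z_q/z_{1/4}$, and $\sigma(\u)=D_{1/4}(\u)/(2z_{1/4})$ is the projected scale.

\subsection{Aggregating over directions and levels}

The global summaries are
\[
S_a(P)=\sup_{\|\u\|=1}|\gamma_a(\u)|,\qquad
T(P)=\sup_{\|\u\|=1}\ \sup_{0<q<1/2}\bigl|\Phi\{z_{1/4}\tau_q(\u)\}-\Phi\{z_{1/4}\tau_q^N\}\bigr| .
\]
Both are affine invariant. The transformation by $\Phi$ discounts extreme levels, so $T(P)$ is smaller than $\sup_{\u,q}|\tau_q(\u)-\tau_q^N|$. By monotonicity in $q$, restricting the levels to the grid $\{j/(2m):0<j<m\}$ changes $T(P)$ by at most $1/(2m)$.

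Say that a univariate law has \emph{$\eps$-Gaussian spreads with scale $\sigma$} if $|\Phi\{D_q/(2\sigma)\}-(1-q)|\leqslant\eps$ for all $q\in(0,1/2)$. Equivalently,
\begin{equation}\label{eq:spread}
2\sigma z_{q+\eps}\leqslant D_q\leqslant2\sigma z_{q-\eps}.
\end{equation}
If $T(P)\leqslant\eps$, every nonconstant affine function of $\X$ has this property.

\begin{lemma}[Consequences of Gaussian spreads]\label{lem:basic}
Let a law have $\eps$-Gaussian spreads with scale $\sigma$.
\begin{enumerate}
\item[(i)] If $2\eps\leqslant v_0\leqslant v_1<v_2\leqslant1-v_0$, then $Q_{v_2}-Q_{v_1}\leqslant C(v_0)\,\sigma\,(v_2-v_1+\eps)$.
\item[(ii)] If $\eps\leqslant1/8$, the law has $C\eps$-Gaussian spreads with scale $D_{1/4}/(2z_{1/4})$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $v_2\leqslant1/2$, then $Q_{v_2}-Q_{v_1}\leqslant D_{v_1}-D_{v_2}$, and \eqref{eq:spread} applies. Levels above $1/2$ are handled in the same way, and the general case follows by splitting at $1/2$. For (ii), the two scales have ratio $1+O(\eps)$, and $\sup_y|\Phi(\lambda y)-\Phi(y)|\leqslant|\log\lambda|$.
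\end{proof}

\section{Theoretical results}\label{sec:theory}

In Sections~\ref{sec:avg}--\ref{sec:upper}, $P$ satisfies Assumption~\ref{ass}, the number
\[
\eps=T(P)+1/p
\]
is sufficiently small, and $L=\log(1/\eps)$. Constants $c,C$ and smallness thresholds never depend on $p$, $P$ or the direction. We write $A\prec B$ if, for each $\kappa>0$, we have $|A|\leqslant C_\kappa\eps^{-\kappa}B$ for all sufficiently small $\eps$. We use the standard interpolation inequality on a unit interval or square \citep{nirenberg}:
\begin{equation}\label{eq:interp}
\|U\|_{C^j}\leqslant C_N\|U\|_\infty^{1-j/N}\|U\|_{C^N}^{j/N},\qquad 0\leqslant j\leqslant N .
\end{equation}

\subsection{Averaging over random directions}\label{sec:avg}

If $P$ gives zero mass to every proper linear subspace, there is an invertible matrix $M$ such that $\Theta=M\X/\|M\X\|$ satisfies $\E\Theta\Theta^\top=I_p/p$. This is the existence of Tyler's shape functional \citep{tyler,dt}. Any positive multiple of $M$ works as well. Put $R=\|M\X\|$ and let $\g\sim N_p(0,I_p)$ be independent of $\X$. Given $\X$, the projection $\g^\top M\X$ has the law $N(0,R^2)$.

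\begin{lemma}[Fluctuation of a random projection]\label{lem:var}
Let $Y$ be a real function of $\X$, let $b>0$, and let $F_{\g}$ be the distribution function of $Y+b\,\g^\top M\X$ given $\g$. Then $\E F_{\g}(x)=\Prob(Y+bRG\leqslant x)$ and $\operatorname{Var}F_{\g}(x)\leqslant1/p$ for all $x$.
\end{lemma}

\begin{proof}
The event is $\{\g^\top\Theta\leqslant\xi\}$ with $\xi=(x-Y)/(bR)$, which gives the mean. Let $h_j$ be the coefficients of $y\mapsto\mathbf 1\{y\leqslant\xi\}$ in the orthonormal Hermite basis, so that $\sum_{j\geqslant1}h_j^2\leqslant1/4$. With primes denoting an independent copy of $\X$, the variance equals $\sum_{j\geqslant1}\E\{h_jh_j'(\Theta^\top\Theta')^j\}$. The first term is $\|\E h_1\Theta\|^2\leqslant\E h_1^2/p\leqslant1/(4p)$. The others sum to at most $\E(\Theta^\top\Theta')^2/4=1/(4p)$.
\end{proof}

A single direction $\g$ thus incurs an error of order $p^{-1/2}$. The next lemma reduces this to order $1/p$ by averaging a functional of the spreads. Let $\psi_q(y)=\min(y,q,1-y)$. For any distribution function $F$,
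\begin{equation}\label{eq:layer}
\int\psi_q\{F(x)\}\,dx=\int_0^qD_v\,dv ,
\end{equation}
and for $N(0,\sigma^2)$ the value is $2\sigma\phi(z_q)$.

\begin{lemma}[Averaged spread constraint]\label{lem:avg}
Fix $v_0\in(0,1/10]$ and $K,c>0$. Let $F$ be a distribution function with $F(-K)\leqslant v_0$, $F(K)\geqslant1-v_0$, and density at least $c$ on $\{v_0\leqslant F\leqslant1-v_0\}$. Let $F_{\g}$ be a random continuous distribution function with $\eps$-Gaussian spreads of scale $\sigma_{\g}$, and suppose $\E\{F_{\g}(x)-F(x)\}^2\prec\eps$ uniformly in $x$. Then there is $\bar\sigma\in[0,C]$ such that, uniformly in $q\in[2v_0,1/2]$,
\[
\int_{-L}^{L}\bigl\{\psi_q(F)+\psi_q'(F)\,(\E F_{\g}-F)\bigr\}\,dx-2\bar\sigma\phi(z_q)\prec\eps .
\]
\end{lemma}

\begin{proof}
Let $\mathcal A=\{F_{\g}(-K)<1/4,\ F_{\g}(K)>3/4\}$. Chebyshev's inequality gives $\Prob(\mathcal A^c)\prec\eps$. On $\mathcal A$ we have $\sigma_{\g}\leqslant C$, and by \eqref{eq:spread} the quantiles of $F_{\g}$ at $2\eps$ and $1-2\eps$ lie in $[-L,L]$. Hence, on $\mathcal A$,
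\[
\int_{-L}^L\psi_q(F_{\g})\,dx=\int_{2\eps}^qD_v\,dv+O(\eps L)=2\sigma_{\g}\phi(z_q)+O(\eps L).
\]
The integral never exceeds $L$. So its expectation differs from $2\bar\sigma\phi(z_q)$ by a term $\prec\eps$, where $\bar\sigma=\E(\sigma_{\g}\mathbf 1_{\mathcal A})$.

Let $d(x)$ be the distance from $F(x)$ to the kinks $\{q,1-q\}$ of $\psi_q$. Then
\[
\E\bigl|\psi_q(F_{\g})-\psi_q(F)-\psi_q'(F)(F_{\g}-F)\bigr|\leqslant2\,\E\bigl(|F_{\g}-F|-d\bigr)_+\prec\min(\sqrt\eps,\ \eps/d).
\]
On $\{v_0\leqslant F\leqslant1-v_0\}$ we have $dx\leqslant dF/c$, and elsewhere $d\geqslant v_0$. The integral of the last bound over $[-L,L]$ is therefore $O(\eps L)$.
\end{proof}

We also need an elementary inequality. For $0<z<z'$, let $\Psi(y)=\Phi(z'y)-\lambda\Phi(zy)$ with $\lambda=z'\phi(z')/\{z\phi(z)\}$. Then
\[
\Psi'(y)=z'\phi(zy)\bigl\{e^{-(z'^2-z^2)y^2/2}-e^{-(z'^2-z^2)/2}\bigr\},
\]
which on $(0,\infty)$ has a single simple zero, at $y=1$. It follows that
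\begin{equation}\label{eq:twopoint}
\Psi(1)-\Psi(1/R)\geqslant c(z,z')\min\{(R-1)^2,1\},\qquad R>0 .
\end{equation}

\begin{lemma}[Concentration of the radius]\label{lem:shell}
The matrix $M$ can be scaled so that $\E\min\{(R-1)^2,1\}\prec\eps$.
\end{lemma}

\begin{proof}
Let $F$ be the distribution function of $RG$, which is symmetric, continuous and strictly increasing. Let $x_v$ be its $(1-v)$-quantile, and scale $M$ so that $x_{1/4}=z_{1/4}$. Let $F_{\g}$ be the distribution function of $\g^\top M\X$. Fix $v\in(0,1/2)$. By Lemma~\ref{lem:var}, some $\g\neq0$ has $|F_{\g}-F|\leqslant3\sqrt\eps$ at the four points $\pm x_v,\pm x_{1/4}$. Then \eqref{eq:spread} gives $z_{v+5\sqrt\eps}\leqslant x_v/\sigma_{\g}\leqslant z_{v-5\sqrt\eps}$, and likewise at level $1/4$. Thus $x_v\to z_v$ and $F\to\Phi$ as $\eps\to0$, uniformly over $P$. By \eqref{eq:twopoint}, $R\to1$ in probability. In particular the density of $F$ is bounded below on $[-3,3]$.

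Apply Lemma~\ref{lem:avg} with $v_0=0.05$ and $\E F_{\g}=F$. The function
\[
q\longmapsto\int_{-L}^L\psi_q(F)\,dx-2\bar\sigma\phi(z_q),\qquad q\in[0.1,0.4],
\]
is $\prec\eps$, and its derivative is $2(x_q-\bar\sigma z_q)$. All its derivatives are bounded, because those of $x\mapsto\Phi(x/R)$ are bounded uniformly in $R$ on compact subsets of $(0,\infty)$. So \eqref{eq:interp} gives $x_q-\bar\sigma z_q\prec\eps$, and $\bar\sigma\to1$. After dividing $M$ by $\bar\sigma$, we have $\E\Phi(z/R)-\Phi(z)\prec\eps$ at $z=z_{0.4}$ and $z=z_{0.1}$. Now take expectations in \eqref{eq:twopoint}.
\end{proof}

\subsection{Reduction to a heat flow}\label{sec:heat}

Fix a direction $\u$ and put $Y=\{\u^\top\X-Q_{1/2}(\u)\}/\sigma(\u)$. Let $Y^\circ$ be $Y$ clipped to $[-L/2,L/2]$, so that $\Prob(Y\neq Y^\circ)\leqslant4\eps$ by \eqref{eq:spread}. Let $r=R^2-1$ if $|R^2-1|\leqslant1/2$, and $r=0$ otherwise. By Lemma~\ref{lem:shell}, $\E r^2\prec\eps$ and $\Prob(r\neq R^2-1)\prec\eps$. With $\phi_t$ the $N(0,t)$ density, define
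\[
F(t,x)=\Prob(Y^\circ+\sqrt t\,G\leqslant x),\qquad f=F_x,\qquad h(t,x)=\tfrac12\,\E\{r\,\phi_t(x-Y^\circ)\}.
\]
All three solve the heat equation $\partial_t=\frac12\partial_x^2$. The function $h$ records the dependence between the radius and $Y$.

We pass to quantile coordinates. Define $x(t,z)$ by $F\{t,x(t,z)\}=\Phi(z)$, and set
\[
w=\frac1{x_z}=\frac{f(t,x)}{\phi(z)},\qquad k=\frac{h(t,x)}{\phi(z)} .
\]
Subscripts $e$ and $o$ denote even and odd parts in $z$. Then $s=x_o$ is half the interquantile range, and $m=x_e$ carries the skewness. Put $\mu=m_z$, which is odd, and
\[
U(t,z)=\frac1{\phi(z)}\int_z^\infty s(t,y)\phi(y)\,dy,\qquad \cN=-\partial_z^2+z\partial_z .
\]
The function $U$ is even in $z$. By \eqref{eq:layer}, $2\phi U=\int\psi_q(F)\,dx$ with $q=\Phi(-|z|)$.

\begin{lemma}[Exact identities]\label{lem:id}
For $t>0$,
\begin{gather}
x_t=\tfrac12(zw-w_z),\qquad \mu_t=\tfrac12(1+\cN)w_o,\qquad k_t=-\tfrac12w^2(1+\cN)k,\label{eq:flow}\\
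s_z=(1+\cN)U,\qquad w_e=2U_t,\qquad w_e=\frac{s_z}{s_z^2-\mu^2},\qquad w_o=\frac{-\mu}{s_z^2-\mu^2}.\label{eq:split}
\end{gather}
\end{lemma}

\begin{proof}
We have $\partial_x=w\partial_z$, so $x_t=-f_x/(2f)=-(\phi w)_z/(2\phi)=\frac12(zw-w_z)$. Differentiating in $z$ and taking odd parts gives $\mu_t$. For $H=\phi k$, the chain rule gives
\[
H_t=\tfrac12w(wH_z)_z+wH_zx_t=\tfrac12w^2(H_{zz}+zH_z)=-\tfrac12w^2\phi\,(1+\cN)k .
\]
Next, $s=zU-U_z$, whence $s_z=(1+\cN)U$. Also
\[
2\phi U_t=\tfrac12\int\psi_q'(F)f_x\,dx=\tfrac12\bigl[f\{t,x(t,z)\}+f\{t,x(t,-z)\}\bigr]=\phi\,w_e .
\]
The last two identities follow from $w(t,\pm z)=1/(s_z\pm\mu)$.
\end{proof}

The mechanism can now be seen. If the spreads were exactly Gaussian at all times, $U$ would depend only on $t$. By \eqref{eq:split}, so would $\mu^2=s_z^2-s_z/w_e$. Since $\mu(t,0)=0$, the skewness would vanish. The rest of the proof makes this stable.

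Fix $\eta\in(0,1/4)$ and $z_*\geqslant1$, on which constants may depend. We work on
\[
\mathcal R=[\eps^{1-2\eta},1]\times[-z_*,z_*],\qquad\text{where}\quad \delta=\eps/t\leqslant\eps^{2\eta}.
\]
Let $B$ be a product of fixed powers of $\eps$ and $t$. We write $A=\cO(B)$ if
\[
\partial_t^i\partial_z^jA\prec B\,t^{-i-j/2}\quad\text{on }\mathcal R,\text{ for all }i,j\geqslant0 .
\]
These bounds multiply, and $1/A=\cO(1)$ if $A=\cO(1)$ and $A\geqslant c$. Call $A$ \emph{tame} if $A=\cO(\eps^{-C})$ for some fixed $C$. Apply \eqref{eq:interp} on boxes in $\mathcal R$ with sides of order $t$ and $\sqrt t$, and take $N$ large. This shows that
\begin{equation}\label{eq:upgrade}
A\text{ tame and }A\prec B\text{ on }\mathcal R\quad\Longrightarrow\quad A=\cO(B).
\end{equation}

\begin{lemma}[Regularity along the flow]\label{lem:tame}
For $\eps^{1-2\eta}\leqslant t\leqslant1$ and $|z|\leqslant z_*+1$, we have $|x(t,z)|\leqslant C$ and $f\{t,x(t,z)\}\geqslant c$. The functions $x,w,k,U$ are tame, and $k=\cO(\delta^{1/2})$.
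\end{lemma}

\begin{proof}
Let $v_0=\Phi(-z_*-1)$. If $v_0\leqslant F(t,x)\leqslant1-v_0$, then $x$ is within $C\sqrt t$ of the bounded interval between the quantiles of $Y$ at $v_0/2$ and $1-v_0/2$. By Lemma~\ref{lem:basic}(i) and $\sqrt t\geqslant\eps$, each point $y$ of this interval has $\Prob(|Y-y|\leqslant C\sqrt t)\geqslant c\sqrt t$. This gives the first two claims.

The $j$th derivative of $\phi_t(y)$ is $t^{-j/2}\phi_t(y)$ times a polynomial in $y/\sqrt t$. Splitting the expectation according to whether $|x-Y^\circ|\leqslant L\sqrt t$, we obtain $\partial_x^jf/f\prec t^{-j/2}$ and $\partial_x^jh/f\prec t^{-j/2}$ wherever $f\geqslant c$. In the coordinates $(t,z)$, the derivative in $z$ is $\{\phi(z)/f\}\partial_x$, and the derivative in $t$ is $\partial_t-\{f_x/(2f)\}\partial_x$. By induction, each derivative in $z$ of $x_z$, $x_t$, $w$ or $k$ costs a factor $\prec t^{-1/2}$, and each derivative in $t$ costs a factor $\prec t^{-1}$. As $|h|\leqslant f\leqslant t^{-1/2}$, the functions $x,w,k$ are tame. So is $U$, because $U\prec1$, $U_z=zU-s$ and $U_t=w_e/2$. Finally $|h|\leqslant\E|r|/\sqrt t\prec\delta^{1/2}$, and \eqref{eq:upgrade} applies.
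\end{proof}

\begin{lemma}[The spread constraint along the flow]\label{lem:constraint}
There is a function $\sigma=\sigma(t)=\cO(1)$, with $c\leqslant\sigma\leqslant C$, such that
\begin{equation}\label{eq:U}
U=\sigma-t\,k_e+\cO(\eps).
\end{equation}
\end{lemma}

\begin{proof}
Fix $t$ and let $F_{\g}$ be the distribution function of $Y+\sqrt t\,\g^\top M\X$. For almost every $\g$ this is a nonconstant affine function of $\X$, so it has $\eps$-Gaussian spreads. Uniformly in $y$ and in $|r|\leqslant1/2$,
\[
\Phi\bigl\{y/\sqrt{t(1+r)}\bigr\}=\Phi(y/\sqrt t)+\tfrac12rt\,\phi_t'(y)+O(r^2).
\]
By Lemma~\ref{lem:var}, therefore, $\E F_{\g}-F-th_x\prec\eps$. Since $th_x\prec\sqrt\eps$, we also have $\E(F_{\g}-F)^2\prec\eps$. Lemma~\ref{lem:tame} supplies the other hypotheses of Lemma~\ref{lem:avg}. The integrals of $\psi_q(F)$ and $|h_x|$ over $|x|>L$ are smaller than any power of $\eps$, and
\[
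\int\psi_q'(F)\,th_x\,dx=t\bigl[h\{t,x(t,z)\}+h\{t,x(t,-z)\}\bigr]=2t\phi k_e,\qquad q=\Phi(-|z|).
\]
Thus $U+tk_e-\bar\sigma(t)\prec\eps$ on $\mathcal R$, with $\bar\sigma(t)\leqslant C$. Define $\sigma(t)=U(t,0)+tk_e(t,0)$. It is tame and bounded above, and \eqref{eq:U} follows from \eqref{eq:upgrade}. For the lower bound, $U(t,0)$ increases in $t$, and $2\phi(0)U(0+,0)=\E|Y^\circ|\geqslant z_{1/4}/2$, while $tk_e\prec\sqrt\eps$.
\end{proof}

\subsection{Control of skewness by tail-ratio departure}\label{sec:upper}

Put $\rho=\mu/\sigma$ and $\cL=2\sigma^2\partial_t+\cN$. The operator $\cL$ preserves parity, maps functions of $t$ alone to functions of $t$ alone, and maps $\cO(B)$ to $\cO(B/t)$. It also satisfies
\begin{equation}\label{eq:rules}
\partial_z\cL=(\cL+1)\partial_z,\qquad \cL(A^2)=2A\,\cL A-2A_z^2 .
\end{equation}

\begin{proposition}[A first bound]\label{prop:first}
We have $\mu=\cO(\delta^{1/4})$. Moreover $s_z-\sigma$, $w_e-1/\sigma$ and $2\sigma\sigma'-1$ are $\cO(\delta^{1/2})$, and
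\begin{equation}\label{eq:second}
\rho^2=2\sigma\sigma'-1-\sigma^{-1}(\cL+1)(tk_e)+\cO(\delta).
\end{equation}
\end{proposition}

\begin{proof}
Let $J=tk_e=\cO(t\delta^{1/2})$. Since $\eps=t\delta$, \eqref{eq:split} and \eqref{eq:U} give
\[
s_z=\sigma-(1+\cN)J+\cO(\delta),\qquad w_e=2\sigma'-2J_t+\cO(\delta),
\]
where $(1+\cN)J$ and $J_t$ are $\cO(\delta^{1/2})$. At $z=0$ we have $\mu=0$, so $s_zw_e=1$ there. As $s_z\geqslant c$, this yields $2\sigma'=1/\sigma+\cO(\delta^{1/2})$, and hence the three stated estimates.

It follows that $\xi=s_zw_e-1=\cO(\delta^{1/2})$. By \eqref{eq:split}, $\mu^2=s_z^2\,\xi/(1+\xi)\prec\delta^{1/2}$, and \eqref{eq:upgrade} gives $\mu=\cO(\delta^{1/4})$. The same identity gives $\rho^2=\xi+\cO(\delta)$. Multiplying out $s_zw_e$,
\[
\xi=2\sigma\sigma'-1-2\sigma J_t-\sigma^{-1}(1+\cN)J+\cO(\delta),
\]
which is \eqref{eq:second}.
\end{proof}

The exponent $1/4$ arises because the radius fluctuates by about $\sqrt\eps$ and can offset $\rho^2$ in \eqref{eq:second}. It cannot do so at all times, since $\rho^2$ and $k$ evolve differently. The next proposition exploits this.

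\begin{proposition}[Self-improvement]\label{prop:boot}
If $\mu=\cO(\delta^\theta)$ with $1/4\leqslant\theta\leqslant1/2$, then $\mu=\cO(\delta^{\theta'})$ with $\theta'=\theta/2+1/4$. Consequently $\mu=\cO(\delta^{1/2})$.
\end{proposition}

\begin{proof}
Let $E=E(t)=\delta^{\theta+1/2}=\delta^{2\theta'}$, so that $\delta\leqslant E\leqslant1$.

\emph{Step 1: linear equations.} By \eqref{eq:split} and Proposition~\ref{prop:first}, $w_o=-\mu/\sigma^2+\cO(E)$ and $\sigma w=1+\cO(\delta^\theta)$. Then \eqref{eq:flow} gives
\[
(\cL+1)\mu=\cO(E/t),\qquad (\cL+1)k=(1-\sigma^2w^2)(1+\cN)k=\cO(E/t),
\]
and the latter bound also holds for $k_e$. Using $2\sigma\sigma'=1+\cO(\delta^{1/2})$, we obtain
\begin{equation}\label{eq:linear}
(\cL+2)\rho=\cO(E/t),\qquad \cL(\sigma k_e)=\cO(E/t).
\end{equation}
Write $\rho_j=\partial_z^j\rho$. By \eqref{eq:rules}, $(\cL+3)\rho_1=\cO(Et^{-3/2})$.

\emph{Step 2: eliminating the radius.} Below, $c_0,c_1,c_2$ are functions of $t$ alone. Since $(\cL+1)(tk_e)=2\sigma^2k_e+\cO(E)$, equation \eqref{eq:second} becomes
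\[
\rho^2+2\sigma k_e=c_0(t)+\cO(E).
\]
Put $e_1=2\rho^2+\rho_1^2$ and $e_2=3\rho_1^2+\rho_2^2$. By \eqref{eq:rules} and Step 1,
\[
\cL(\rho^2)=-2e_1+\cO(E/t),\qquad \cL e_1=-4e_1-2e_2+\cO(E/t^2).
\]
Applying $\cL$ once and then again, we find
\begin{equation}\label{eq:e12}
e_1=c_1(t)+\cO(E/t),\qquad e_2=c_2(t)+\cO(E/t^2).
\end{equation}

\emph{Step 3: the median.} Let $A(t)=\rho_1(t,0)$ and $B(t)=\rho_3(t,0)$. As $\rho$ is odd, taking two derivatives of \eqref{eq:e12} at $z=0$ gives
\begin{equation}\label{eq:jets}
2A^2+AB\prec E/t^2,\qquad 3AB+B^2\prec E/t^3 .
\end{equation}
These two quadratic forms have no common zero other than the origin. Hence $A(1)^2\prec E(1)$. For general $t$, the second relation gives $(|B|-3|A|)_+\prec E^{1/2}t^{-3/2}$. The equation for $\rho_1$ at $z=0$ reads $2\sigma^2A'-B+3A\prec Et^{-3/2}$. Therefore
\[
(|A'|-C|A|)_+\prec E^{1/2}t^{-3/2}.
\]
Since $E$ decreases in $t$, Gr\"onwall's inequality, run downward from $t=1$, gives $A^2\prec E/t$ on the whole time interval.

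\emph{Step 4: all levels.} Because $e_1(t,0)=A^2$, \eqref{eq:e12} now gives $e_1\prec E/t$ on $\mathcal R$. By \eqref{eq:upgrade}, $\rho$ and $\rho_1$ are $\cO(E^{1/2}t^{-1/2})$. So $\rho_2\prec E^{1/2}/t$, and \eqref{eq:linear} gives $\rho_t\prec E^{1/2}/t$. Integrating from $t=1$,
\[
\rho(t,z)\prec\eps^{\theta'}+\int_t^1(\eps/y)^{\theta'}\,\frac{dy}{y}\leqslant C\delta^{\theta'}.
\]
By \eqref{eq:upgrade}, $\mu=\cO(\delta^{\theta'})$. Starting from $\theta=1/4$, the exponents converge to $1/2$. As $\delta\geqslant\eps$, this proves the last claim.
\end{proof}

\begin{theorem}[Tail ratios control all projected quantiles]\label{thm:main}
For $a,\eta\in(0,1/2)$ there are constants $C$ and $\eps_0>0$, depending only on $a$ and $\eta$, with the following property. If $P$ satisfies Assumption~\ref{ass} and $T(P)+1/p\leqslant\eps_0$, then
\[
\sup_{\|\u\|=1}\ \sup_{a\leqslant v\leqslant1-a}\left|\frac{Q_v(\u)-Q_{1/2}(\u)}{\sigma(\u)}-\Phi^{-1}(v)\right|\leqslant C\Bigl\{T(P)+\frac1p\Bigr\}^{1/2-\eta}.
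\]
In particular, $S_a(P)\leqslant C\{T(P)+1/p\}^{1/2-\eta}$ for every $P$ satisfying Assumption~\ref{ass}.
\end{theorem}

\begin{proof}
It suffices to prove the bound with $2\eta$ in place of $\eta$, for $\eta<1/4$. Take $z_*=\max(1,z_a)$. By Proposition~\ref{prop:boot}, $w_o=\cO(\delta^{1/2})$. The even part of \eqref{eq:flow} gives
\[
m_t=\tfrac12\{zw_o-(w_o)_z\}\prec\sqrt\eps/t .
\]
Also $m(1,z)-m(1,0)=\int_0^z\mu(1,y)\,dy\prec\sqrt\eps$. Integrating down to $t_*=\eps^{1-2\eta}$ costs a factor $L$, so
\[
m(t_*,z)-m(t_*,0)\prec\sqrt\eps,\qquad |z|\leqslant z_* .
\]
The variables $Y^\circ+\sqrt{t_*}\,G$ and $Y$ differ by at most $L\sqrt{t_*}$, except with probability $5\eps$. By Lemma~\ref{lem:basic}(i), $x(t_*,z)$ is within $L\sqrt{t_*}+C\eps$ of the $\Phi(z)$-quantile of $Y$. Hence the quantiles of $Y$ satisfy
\[
Q_{1-v}+Q_v-2Q_{1/2}\prec\eps^{1/2-\eta},\qquad a\leqslant v\leqslant1/2 .
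\]
They also satisfy $Q_{1-v}-Q_v=2z_v+O(\eps)$ by \eqref{eq:spread}. These two estimates give the first claim, and the bound on $S_a$ when $\eps\leqslant\eps_0$. For $\eps>\eps_0$ use $|\gamma_a|\leqslant1$.
\end{proof}

\subsection{Skewed laws with direction-free tail ratios}\label{sec:examples}

To show that Theorem~\ref{thm:main} is sharp, we construct laws whose projections all lie in one sinh-arcsinh family \citep{jp}. The building blocks are the generalized hyperbolic laws of index zero \citep{bn}. The Gaussian case needs signed combinations of them.

\begin{lemma}[A multivariate sinh-arcsinh construction]\label{lem:sinh}
Let $p=2d+1$ and $\bm\alpha\in\R^p$. Let $\omega$ be one of the functions
\[
\omega(y)=y^{-\nu}\quad(\nu>0),\qquad\qquad \omega(y)=y\,e^{-c^2y^2/2}\quad(c\geqslant2\sqrt{d+1}),
\]
on $[1,\infty)$, and let $\vartheta$ have density proportional to $\omega(\cosh\vartheta)$ on $\R$. Then there is an absolutely continuous $\X$ such that, for every unit vector $\u$,
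\[
\u^\top\X\stackrel{d}{=}\sinh(\vartheta+b),\qquad\text{where }\sinh b=\u^\top\bm\alpha .
\]
\end{lemma}

\begin{proof}
For $\beta,\ell>0$ we have the classical integral $\int_0^\infty(2\pi t)^{-1/2}e^{-\ell^2/(2t)-\beta^2t/2}\,dt/t=e^{-\beta\ell}/\ell$. Applying $(-\ell^{-1}\partial_\ell)^d$ gives
\begin{equation}\label{eq:bessel}
\int_0^\infty(2\pi t)^{-p/2}e^{-\ell^2/(2t)-\beta^2t/2}\,\frac{dt}t=\sum_{j=0}^dc_j\,\beta^j\ell^{\,j-p}e^{-\beta\ell},\qquad c_j>0 .
\end{equation}
Put $\lambda=(1+\|\bm\alpha\|^2)^{1/2}$ and $\ell=(1+\|\bm x\|^2)^{1/2}$, and note that $\lambda\ell-\bm\alpha^\top\bm x\geqslant\max\{1,(\lambda-\|\bm\alpha\|)\ell\}$. For any smooth $\omega$, define
\[
f_\omega(\bm x)=\sum_{j=0}^dc_j\,\lambda^j\ell^{\,j-p}\,(-1)^j\omega^{(j)}(\lambda\ell-\bm\alpha^\top\bm x).
\]
We claim that the projection of $f_\omega$ on $\u$ has density
\begin{equation}\label{eq:proj}
(1+x^2)^{-1/2}\,\omega\bigl(\sqrt{1+x^2}\cosh b-x\sinh b\bigr).
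\end{equation}
With $x=\sinh\vartheta$, this is the measure $\omega\{\cosh(\vartheta-b)\}\,d\vartheta$.

First let $\omega(y)=e^{-\zeta y}$, $\zeta>0$. By \eqref{eq:bessel}, $f_\omega$ is the density of the finite measure
\begin{equation}\label{eq:gh}
\int_0^\infty N_p(\zeta t\bm\alpha,\,tI_p)\,e^{-1/(2t)-\zeta^2t/2}\,\frac{dt}t .
\end{equation}
Its projection is the same mixture with $p=1$ and $\u^\top\bm\alpha$ in place of $\bm\alpha$, which is \eqref{eq:proj}. Integrating against $\zeta^{\nu-1}d\zeta$ proves the claim for $\omega(y)=y^{-\nu}$, and $f_\omega>0$ in that case.

For the second function, write $\omega(y)=e^{-y}W(e^{-y})$, where $W$ is smooth on $[0,e^{-1}]$. Approximating $W$ by polynomials in $C^d$ gives finite linear combinations $\omega_n$ of exponentials with $|\omega_n^{(j)}-\omega^{(j)}|\leqslant o(1)e^{-y}$ for $j\leqslant d$. Both $f_{\omega_n}$ and its claimed projections converge in $L^1$, so \eqref{eq:proj} holds for $\omega$. Finally,
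\[
(-1)^j\omega^{(j)}(y)=c^{j-1}\mathrm{He}_{j+1}(cy)\,e^{-c^2y^2/2},
\]
and the zeros of the monic Hermite polynomial $\mathrm{He}_n$ lie below $2\sqrt n$. Hence $f_\omega>0$. In both cases we normalize $f_\omega$ to a probability density.
\end{proof}

\begin{theorem}[Skewness without tail-ratio departure]\label{thm:examples}
Let $p\geqslant2$, $\bm\alpha\in\R^p$ and $\sinh b=\u^\top\bm\alpha$ for unit vectors $\u$.
\begin{enumerate}
\item[(i)] There is an absolutely continuous law $P$ with $T(P)=0$ and
\[
\gamma_a(\u)=\frac{z_a\tanh b}{c+\sqrt{c^2+z_a^2}},\qquad c^2=2(p+2).
\]
\item[(ii)] Let $\bm Z\sim N_p(0,I_p)$ and $K,K'\sim\chi_\nu$ be independent, and let $\X=(\bm Z+K'\bm\alpha)/K$. Then $\tau_q(\u)$ equals the tail ratio of $t_\nu$ for every $\u$ and $q$. With $t_a$ the $(1-a)$-quantile of $t_\nu$,
\[
\gamma_a(\u)=\frac{t_a\tanh b}{\sqrt\nu+\sqrt{\nu+t_a^2}} .
\]
\end{enumerate}
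\end{theorem}

\begin{proof}
For even $p$, apply Lemma~\ref{lem:sinh} in dimension $p+1$ and drop the last coordinate. Let $V=\sinh\vartheta$, which is symmetric, and let $y_q$ be its $(1-q)$-quantile. Then $\sinh(\vartheta+b)=V\cosh b+\sqrt{1+V^2}\sinh b$ increases in $V$, so
\[
D_q(\u)=2y_q\cosh b,\qquad \gamma_a(\u)=\frac{y_a\tanh b}{1+\sqrt{1+y_a^2}} .
\]
For the second choice of $\omega$ we have $V\sim N(0,c^{-2})$, which gives (i). For the first, $\sqrt\nu\,V\sim t_\nu$. The substitution $K=t^{-1/2}$, $K'=\zeta\sqrt t$ in \eqref{eq:gh}, integrated against $\zeta^{\nu-1}d\zeta$, identifies the law with that in (ii).
\end{proof}

The projections in (ii) are the univariate skew-$t$ laws of \citet{rjp}. For $\nu=1$, the vector is the hidden-factor skew-$t$ model of \citet{bd} with one degree of freedom and identity scatter.

\begin{corollary}[The sharp order]\label{cor:sharp}
Inequality \eqref{eq:main} holds for all $p\geqslant2$.
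\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm:main}. Take $\|\bm\alpha\|=1$ in Theorem~\ref{thm:examples}. Part (i) has $T=0$ and $S_a\geqslant c_ap^{-1/2}$. For $\nu\geqslant1$, the $t_\nu$ distribution function is uniformly within $C/\nu$ of $\Phi$. By Lemma~\ref{lem:basic}(ii), part (ii) therefore has $T\leqslant C'/\nu$, while $S_a\geqslant c_a\nu^{-1/2}$. For $\eps>0$, choose $\nu=\max(1,C'/\eps)$ and use the better of the two examples.
\end{proof}

\subsection{Consequences for the four-regime diagnostic}\label{sec:cons}

The functional $T$ involves all levels. For a qualitative conclusion, any interval of levels is enough, however short.

\begin{theorem}[An interval of tail levels suffices]\label{thm:interval}
Let $I\subset(0,1/2)$ be a nonempty open interval. Let $P_n$ be laws on $\R^{p_n}$ satisfying Assumption~\ref{ass}, with $p_n\to\infty$ and $\sup_{\u}|\tau_q(\u)-\tau_q^N|\to0$ for each $q\in I$. Then $T(P_n)\to0$, and
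\[
\sup_{\|\u\|=1}\ \sup_x\bigl|\Prob\{\u^\top\X\leqslant Q_{1/2}(\u)+\sigma(\u)x\}-\Phi(x)\bigr|\longrightarrow0 .
\]
\end{theorem}

\begin{proof}
Repeat the first paragraph of the proof of Lemma~\ref{lem:shell} with levels in $I$. After scaling $M$, it gives $\E\Phi(z_q/R)\to\Phi(z_q)$ for $q\in I$. By \eqref{eq:twopoint}, $R\to1$ in probability.

Take arbitrary directions $\u_n$, and standardize the projections $Y_n$ as in Section~\ref{sec:heat}. Along a subsequence, $Y_n$ converges in law to some $Y$ in $[-\infty,\infty]$. The quantiles of $Y_n$ at $q$ and $1-q$ are bounded for $q\in I$, so $\pi=\max\{\Prob(Y=\infty),\Prob(Y=-\infty)\}\leqslant\inf I$.

Fix $t>0$. By Lemma~\ref{lem:var} we may choose $\g_n$ so that the distribution function of $Y_n+\sqrt t\,\g_n^\top M\X$ converges pointwise to $\E\Phi\{(x-Y)/\sqrt t\}$. This limit is real analytic with positive derivative. Its half-range $s(t,z)$ is therefore analytic on $\{z:\Phi(-|z|)>\pi\}$, and it is unbounded at the endpoints if $\pi>0$. By hypothesis, $s(t,z)$ is proportional to $z$ when $\Phi(-z)\in I$. Hence $\pi=0$, and $s(t,z)$ is proportional to $z$ for all $z$.

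Letting $t\to0$, the range $D_q$ of $Y$ is proportional to $z_q$ for almost every $q$, and the levels in $I$ identify the constant as $2$. By monotonicity, $Y_n$ has $o(1)$-Gaussian spreads with scale $1$. As the directions were arbitrary, $T(P_n)\to0$. The last claim follows from Theorem~\ref{thm:main}, since $a$ is arbitrary.
\end{proof}

\begin{corollary}[A characterization of Gaussian sequences]
Let $X_1,X_2,\ldots$ be random variables whose nontrivial finite linear combinations are atomless. The sequence is jointly Gaussian if and only if, on some interval of levels $q$, all these combinations have the Gaussian tail ratios $\tau_q^N$.
\end{corollary}

\begin{proof}
Necessity is clear. Conversely, apply Theorem~\ref{thm:interval} to $(X_1,\ldots,X_n)$. A fixed combination is a projection of this vector for all large $n$, so it is exactly Gaussian.
\end{proof}

By Theorem~\ref{thm:examples}(i), the corollary fails for vectors of every finite length. We finish with the sample version. Let $\widehat T_n$ be $T$ evaluated at the empirical law of $n$ independent observations, with $\widehat T_n=1$ if some sample interquartile range vanishes.

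\begin{corollary}[The tail statistic detects skewness]
There is an absolute constant $K_0$ such that the test rejecting when $\widehat T_n>K_0\sqrt{p/n}$ has size at most $e^{-p}$ under every nondegenerate Gaussian law. Its power is at least $1-e^{-p}$ under every $P$ satisfying Assumption~\ref{ass} and
\[
S_a(P)>C_{a,\eta}\bigl(\sqrt{p/n}+1/p\bigr)^{1/2-\eta}.
\]
\end{corollary}

\begin{proof}
With probability at least $1-e^{-p}$, empirical and true probabilities of halfspaces differ by at most $\Delta=C\sqrt{p/n}$, by the Vapnik--Chervonenkis and bounded-differences inequalities \citep{dl}. On this event $\widehat Q_{v-\Delta}\leqslant Q_v\leqslant\widehat Q_{v+\Delta}$ in every direction, and likewise with the roles exchanged. So \eqref{eq:spread} and Lemma~\ref{lem:basic}(ii) give $\widehat T_n\leqslant C\{T(P)+\Delta\}$ and $T(P)\leqslant C(\widehat T_n+\Delta)$. The first inequality controls the size. The second, with Theorem~\ref{thm:main}, controls the power.
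\end{proof}

\begin{remark}
Nothing here contradicts the consistency results of \citet{bd}, whose regimes are defined relative to the searched directions and one tail level. Our results show what the verdict ``skewed benchmark-tail'' can mean in high dimension. It reflects a limited search or a limited sample, because skewness of size $\gamma$, when larger than $p^{-1/2}$ by a power of $p$, forces a tail-ratio departure of at least $\gamma^{2+o(1)}$ somewhere. The square also explains why this departure can be much harder to see than the skewness that causes it.
\end{remark}

\section{Conclusions}\label{sec:conclusions}

We have determined, up to an arbitrarily small loss in the exponent, how much directional skewness is compatible with nearly Gaussian tail ratios. The answer is $(T+1/p)^{1/2}$, over all laws that charge no hyperplane. The separation of asymmetry from tail weight that holds on the line thus breaks down in high dimension at the Gaussian benchmark. It survives exactly at Student-$t$ benchmarks. When a model with separately interpretable skewness and tail parameters is wanted in many dimensions, Theorem~\ref{thm:examples}(ii) provides one, and Theorem~\ref{thm:main} shows that no analogue with Gaussian tail ratios exists.

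Three questions remain open. First, we do not know whether the loss $\eta$ in Theorem~\ref{thm:main} can be removed, or whether a logarithmic factor is needed. Second, Theorem~\ref{thm:interval} gives no rate, and it does not cover the case of a single tail level. Third, it would be useful to identify all benchmarks that, like Student's $t$, admit dimension-free skewness with no tail-ratio departure.

\end{document}
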